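\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{An accelerated primal-dual interior-point relaxation method with additive complexity and quadratic local convergence for convex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Dai and Huang established global and locally quadratic convergence of a primal-dual interior-point relaxation method under regularity assumptions on its iterates. We strengthen both conclusions for convex programs by means of an accelerated variant. For their standard form with $n$ variables, the variant finds an $\eps$-solution after $O(\sqrt n\,\ell+(LR^3/\eps)^{2/7})$ linear systems. Here $L$ is a Lipschitz constant of the Hessian, $R$ bounds the initial distance to a KKT triple, and $\ell$ is a logarithm independent of $\eps$. The second term is optimal even without constraints. The interior-point cost is added to it, whereas nesting known methods multiplies the two. For $m$ general convex inequalities the bound is $\tilde O(\sqrt m+\eps^{-2/5})$, compared with $\tilde O(\eps^{-2/3})$ for recent barrier methods. No interior point, rank condition or bound on the iterates is assumed. With one more linear system per iteration, convergence is quadratic under second-order sufficiency alone.
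\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad g(x)\ge0,
\end{equation}
where $f:\R^n\to\R$ is convex, the $m\ge1$ components of $g:\R^n\to\R^m$ are concave, and all these functions have Lipschitz continuous Hessians. We call the case $g(x)=x$ the \emph{standard form}.

Interior-point relaxation methods, introduced by Liu and Dai \cite{LD}, apply the logarithmic barrier to a positive approximation of the constraints, so that $x$ may leave the feasible set. Liu, Dai and Huang \cite{LDH} derived such a method from a mini-max problem, for possibly nonconvex programs with equality and nonnegativity constraints. Their global result \cite[Theorem 4.4]{LDH} assumes bounded iterates, a Jacobian of full rank, uniformly positive definite reduced matrices and an eventually constant penalty parameter. It gives no rate. Their local result \cite[Theorem 5.5]{LDH} assumes convergence of the iterates, a rank condition, strict complementarity and second-order sufficiency. For linear symmetric cone programs, Dai, Diao, Liu and Zhang \cite{DDLZ} have since proved a polynomial bound for a related smoothing Newton method.

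Two kinds of complexity bounds are available for \eqref{prob}. The first counts Newton steps on a barrier function. Hinder and Ye \cite{HY} need $O(\eps^{-2/3})$ trust-region steps. Hamad and Hinder \cite{HH} recently obtained $\tilde O(\eps^{-2/3})$ regularized Newton steps from a strictly feasible point. The second kind counts evaluations and leaves a constrained subproblem to be solved in each iteration. When the constraints are kept in the subproblem, the method of Monteiro and Svaiter \cite{MS} needs $\tilde O(\eps^{-2/7})$ evaluations of $f$ and its first two derivatives. Without constraints the logarithm can be removed \cite{CHJJS,KG}, and the exponent is optimal \cite{ASS}. Methods that also approximate the constraints are studied in \cite{DN,NN}. For linear constraints, solving each subproblem of \cite{MS} by a short-step interior-point method costs $\tilde O(\sqrt m\,\eps^{-2/7})$ linear systems in total. We know of no better bound with this exponent.

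We show that the product can be replaced by a sum. Our method has found an $\eps$-solution once the number of iterations exceeds
\begin{equation}\label{main}
N(\eps)=51\Big(\sqrt m\,\ell+(L_fR^3/\eps)^{2/7}+(L_gR^3/\eps)^{2/5}\Big).
\end{equation}
The constants are defined in Sections 2 and 3. If $g$ is affine, then $L_g=0$ and an iteration solves at most two linear systems. In the standard form, therefore, the constraints cost $O(\sqrt n\,\ell)$ linear systems once, whatever the accuracy. If $g$ is nonlinear, an iteration solves logarithmically many systems. Apart from convexity and smoothness we assume only that a KKT triple exists. Thus the four global hypotheses of \cite{LDH} are removed, and of the four local ones only second-order sufficiency remains.

The main idea is to let the constraints and the barrier enter the momentum equation through their \emph{increments}. Every large relative change of the slacks or multipliers then lowers the same potential that proves the accelerated rate, so few such changes can occur. The other ingredients are borrowed. The extrapolation is from \cite{MS}, the damping of the momentum from \cite{CHJJS}, and the neighborhood of the central path from \cite{KMY}. Increments of a monotone operator are used as a damping term in \cite{BCN}. The local step is an application of \cite{FFK,YF}.

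Our results are for a modified method, which uses bounds on the Lipschitz constants, and they do not cover nonconvex programs. For nonlinear $g$ we do not claim that $2/5$ is optimal; with $m$ fixed and $\eps$ very small, a nested method may do better. Convex-concave problems can be solved with $\tilde O(\eps^{-4/7})$ second-order oracle calls \cite{CLLZ}. To our recollection the exponent $2/5$ occurs in later work on that oracle model, and we claim no priority for it there.

Section 2 introduces the relaxed system and Section 3 the method. Global and local convergence are proved in Sections 4 and 5, and Section 6 concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $\circ$ is the componentwise product, $Y=\operatorname{diag}(y)$ and $Z=\operatorname{diag}(z)$. The columns of $\na g$ are the gradients of the $g_j$, and $\tilde O$ hides logarithms. Within an iteration we drop the index $k$ and mark updated quantities by a prime. We set $1/0=\infty$.

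\section{A relaxed system for the mini-max problem}

Let $w=(x,\la,s)$ and $\mathcal L(w)=f(x)-\la^T(Ax-b)-s^Tg(x)$. Define
\[
F(w)=(\na f(x),0,0),\quad T(w)=\big(-A^T\la-\na g(x)s,\ Ax-b,\ g(x)\big),\quad Pz=(0,0,z).
\]
The saddle points of $\min_x\max_{\la,\,s\ge0}\mathcal L$ are the KKT triples $w^*$ of \eqref{prob}. With $g^*=g(x^*)$, they are characterized by
\begin{equation}\label{kkt}
F(w^*)+T(w^*)=Pg^*,\qquad g^*\ge0,\quad s^*\ge0,\quad s^{*T}g^*=0.
\end{equation}
The following assumption is in force throughout. The starting point $x_0\in\R^n$ is arbitrary.

\begin{ass}\label{ass}
(1) $\na^2f$ is Lipschitz continuous with a constant $L_f>0$. For every unit vector $c\in\R^m$, the Hessian of $c^Tg$ is bounded by $L_1$ and is Lipschitz continuous with constant $L_2$. We take $L_1=L_2=0$ if $g$ is affine.

(2) There is a KKT triple $w^*$, and $R>0$ satisfies $\|(x_0,0,0)-w^*\|\le R$.
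\end{ass}

For affine $g$, a KKT triple exists whenever \eqref{prob} has a solution. We fix $w^*$ and put $L_g=2L_1+4RL_2$ and
\begin{align*}
\gamma(x)&=f(x)-f(x^*)-\na f(x^*)^T(x-x^*)\ge0,\\
D(x)&=f(x^*)-f(x)-\na f(x)^T(x^*-x)\ge0,\\
Q(w,\hat w)&=(T(w)-T(\hat w))^T(w-\hat w).
\end{align*}
The first-order Taylor expansions of $F$ and $T$ at $\hat w$ are denoted by $F_{\hat w}$ and $T_{\hat w}$, and their Jacobians by $J_F(\hat w)$ and $J_T(\hat w)$.

\begin{lem}\label{mono}
(1) If $g$ is affine, then $Q\equiv0$. In general, for $s,\hat s\ge0$ we have $Q(w,\hat w)\ge0$, the symmetric part of $J_T(\hat w)$ is positive semidefinite, and
\begin{equation}\label{gap}
0\le\mathcal L(x,\la^*,s^*)-f(x^*)\le\gamma(x)+Q(w,w^*).
\end{equation}
(2) If $\|s\|\le4R$, then $\|T(w)-T_{\hat w}(w)\|\le\frac12L_g\|w-\hat w\|^2$.
\end{lem}

\begin{proof}
(1) Expanding the definition gives
\[
Q(w,\hat w)=s^T\big[g(x)+\na g(x)^T(\hat x-x)-g(\hat x)\big]+\hat s^T\big[g(\hat x)+\na g(\hat x)^T(x-\hat x)-g(x)\big].
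\]
Both brackets are nonnegative by concavity, and both vanish for affine $g$. By \eqref{kkt}, the middle expression in \eqref{gap} equals $\gamma(x)$ plus the second term above with $\hat w=w^*$. The only nonzero block of the symmetric part of $J_T(\hat w)$ is $-\sum_j\hat s_j\na^2g_j(\hat x)$.

(2) Let $\delta=w-\hat w$. Up to sign, the first block of the remainder is
\[
\Big[\na g(x)s-\na g(\hat x)s-\sum_js_j\na^2g_j(\hat x)\delta_x\Big]+\sum_j\delta_{s,j}\na^2g_j(\hat x)\delta_x .
\]
Its norm is at most $2RL_2\|\delta_x\|^2+L_1\|\delta_s\|\|\delta_x\|$. The second block is zero, and the third has norm at most $\frac12L_1\|\delta_x\|^2$. The sum is at most $(2RL_2+L_1)\|\delta\|^2$.
\end{proof}

The method maintains a weight $\rho>0$, a triple $w$ with $s>0$, an unrestricted vector $v$ of the same size as $w$, and a scaled slack $z>0$. We always write $y=\rho s$. Given an increment $a>0$ of the weight and directions $d$ and $d_z$, define
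\begin{gather}
\tilde w=\frac{\rho w+a(v+d)}{\rho+a},\qquad d_y=aP^T(v+d),\label{trial}\\
G=aF(\tilde w)+(\rho+a)T(\tilde w)-\rho T(w)-Pd_z.\label{G}
\end{gather}
For a parameter $\nu>0$, the relaxed system is
\begin{equation}\label{ideal}
d+G=0,\qquad (y+d_y)\circ(z+d_z)=\nu e,\qquad z+d_z>0 .
\end{equation}

To relate it to \cite{LD,LDH}, put $\zeta=(z+d_z)/(\rho+a)$ and $\mu=\nu/(\rho+a)^2$. The last block of $d+G=0$ reads $\tilde s-a\zeta=\bar s-ag(\tilde x)$, with $\bar s$ determined by the current iterate. Since $\tilde s\circ\zeta=\mu e$,
\[
\zeta_j=\frac1{2a}\Big(\sqrt{(\bar s_j-ag_j(\tilde x))^2+4a\mu}-(\bar s_j-ag_j(\tilde x))\Big).
\]
This is the relaxation function of \cite{LDH} with penalty parameter $a$. What differs is the weighting in \eqref{G}, whose purpose is the following inequality.

\begin{lem}\label{key}
For arbitrary $d$ and $d_z$, the quantities \eqref{trial}--\eqref{G} satisfy
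\begin{align*}
G^T(v+d-w^*)\ge{}&(\rho+a)\big[\gamma(\tilde x)+Q(\tilde w,w^*)\big]-\rho\big[\gamma(x)+Q(w,w^*)\big]+d_y^Tg^*+d_z^Ts^*\\
&+aD(\tilde x)+\frac{\rho(\rho+a)}aQ(\tilde w,w)-\frac{d_y^Td_z}a .
\end{align*}
\end{lem}

\begin{proof}
By \eqref{kkt}, $G=G_1+G_2+G_3$, where
\begin{gather*}
G_1=a(F(\tilde w)-F(w^*)),\qquad G_3=P(ag^*-d_z),\\
G_2=(\rho+a)(T(\tilde w)-T(w^*))-\rho(T(w)-T(w^*)).
\end{gather*}
Let $p=v+d-w^*$. By \eqref{trial},
\[
ap=\rho(\tilde w-w)+a(\tilde w-w^*)=(\rho+a)(\tilde w-w^*)-\rho(w-w^*).
\]
The first expression and the convexity of $\gamma$ give
\[
G_1^Tp=\rho\na\gamma(\tilde x)^T(\tilde x-x)+a\na\gamma(\tilde x)^T(\tilde x-x^*)\ge\rho(\gamma(\tilde x)-\gamma(x))+a(\gamma(\tilde x)+D(\tilde x)).
\]
The second expression gives, on expanding,
\[
G_2^Tp=(\rho+a)Q(\tilde w,w^*)-\rho Q(w,w^*)+\frac{\rho(\rho+a)}aQ(\tilde w,w).
\]
Finally, $G_3^Tp=(ag^*-d_z)^T(d_y/a-s^*)=d_y^Tg^*+d_z^Ts^*-d_y^Td_z/a$.
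\end{proof}

\section{An accelerated primal-dual interior-point relaxation method}

The relative growth of $\rho$ in one iteration is limited by
\begin{equation}\label{tau}
\tau(\rho)=\min\Big\{\frac1{4\sqrt m},\ (2L_fR\rho)^{-2/7},\ (2L_gR\rho)^{-2/5}\Big\}.
\end{equation}
The function $\tau(\rho)$ is nonincreasing and $\rho\tau(\rho)$ is nondecreasing. Let $\bar\rho$ be the largest $\rho$ with $\tau(\rho)=1/(4\sqrt m)$. Then
\begin{equation}\label{decay}
\tau(\rho)\le\frac{(\bar\rho/\rho)^{2/7}}{4\sqrt m}\qquad\text{for }\rho\ge\bar\rho .
\end{equation}

We linearize \eqref{ideal} at an extrapolated point. For $\theta\in(0,1]$ put
\[
a=\theta\tau(\rho)\rho,\qquad t=\frac a{\rho+a},\qquad u=w+t(v-w),
\]
so that $\tilde w=u+td$. Let $\hat u$ be the projection of $u$ onto $\{w:s\ge0\}$. With a regularization parameter $\beta\ge1$, and with $\tilde w$ and $d_y$ given by \eqref{trial}, the linear system for $(d,d_z)$ is
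\begin{align}
\beta d+aF_{\hat u}(\tilde w)+(\rho+a)T_{\hat u}(\tilde w)-\rho T(w)-Pd_z&=0,\label{sys1}\\
z\circ d_y+y\circ d_z&=\theta(\nu e-y\circ z).\label{sys2}
\end{align}
The relative size of the step and the distance from the central path are measured by
\[
M=\frac1{\theta\nu}\sum_{j=1}^m\Big(\frac{z_j}{y_j}d_{y,j}^2+\frac{y_j}{z_j}d_{z,j}^2\Big),\qquad \xi=\frac{\|y\circ z-\nu e\|}\nu .
\]

\medskip\noindent\textbf{Algorithm 1.} An accelerated relaxation method for problem \eqref{prob}.
\begin{description}
\item[Given] $x_0,R,L_f,L_g$. Set $s_0=Re/(4\sqrt m)$, $w_0=(x_0,0,s_0)$, $v_0=(x_0,0,0)$, $\Delta=\|F(w_0)+T(w_0)\|$, $k=0$, and
\[
\rho_0=\min\Big\{\bar\rho,\frac R{5\Delta}\Big\},\quad \ell=4+\ln\frac{\bar\rho}{\rho_0},\quad \omega=\frac{R^2}{\sqrt m\,\ell},\quad z_0=\frac\omega Re .
\]
\item[Step 1.] Set $\tau=\tau(\rho)$, $\nu=\omega\tau\rho$ and $r=R\sqrt\tau$.
\item[Step 2a] (if $g$ is affine). Solve \eqref{sys1}--\eqref{sys2} with $\theta=\beta=1$. If $\|d\|>r$, reset $\beta=\|d\|/r$ and solve once more. Set $\alpha=\min\{1/\beta,1/(2M)\}$.
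\item[Step 2b] (otherwise). Set $\alpha=\beta=1$. Let $\psi(\theta)=\max\{\|d\|^2/r^2,2M\}$, evaluated at the solution of \eqref{sys1}--\eqref{sys2}. If $\psi(1)\le1$, take $\theta=1$. If not, bisect $[0,1]$ until $\frac12\le\psi(\theta)\le1$.
\item[Step 3.] Compute $G$ by \eqref{G} and set
\[
\rho'=\rho+\alpha a,\quad w'=\frac{\rho w+\alpha a(v+d)}{\rho'},\quad v'=v-\alpha G,\quad z'=z+\alpha d_z .
\]
Increase $k$ by one and go to Step 1.
\end{description}

Note that $y'=y+\alpha d_y$ and
\begin{equation}\label{comb}
\rho'w'=(1-\alpha)\rho w+\alpha(\rho+a)\tilde w,\qquad \rho'=(1-\alpha)\rho+\alpha(\rho+a).
\end{equation}
Initially $y_0,z_0>0$ and $\xi_0=0$. The next two lemmas show by induction that the algorithm is well defined.

\begin{lem}\label{step}
Let $y,z>0$. Then \eqref{sys1}--\eqref{sys2} has a unique solution, and Step 2 terminates with
\begin{equation}\label{acc}
\alpha\beta\le1,\qquad \alpha M\le\tfrac12,\qquad \|d\|\le\beta r .
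\end{equation}
If $\alpha\theta<1$, then $\alpha\beta\|d\|^2\ge r^2/2$ or $\alpha M\ge1/4$.
\end{lem}

\begin{proof}
Eliminating $d_z$ gives $(\beta I+H)d=-h$, where
\begin{align*}
H&=a\big(tJ_F(\hat u)+J_T(\hat u)+PY^{-1}ZP^T\big),\\
h&=aF_{\hat u}(u)+(\rho+a)T_{\hat u}(u)-\rho T(w)-PY^{-1}\big(\theta(\nu e-y\circ z)-aZP^Tv\big).
\end{align*}
Neither depends on $\beta$. The symmetric part of $H$ is positive semidefinite by Lemma \ref{mono}, so $\beta I+H$ is invertible and its inverse has norm at most one.

In Step 2a, let $d_1$ and $d_\beta$ be the solutions for $1$ and $\beta$. Then
\[
(d_1-\beta d_\beta)^T(d_1-d_\beta)=-(d_1-d_\beta)^TH(d_1-d_\beta)\le0.
\]
By the Cauchy--Schwarz inequality, $(\|d_1\|-\|d_\beta\|)(\|d_1\|-\beta\|d_\beta\|)\le0$, that is, $\|d_\beta\|\le\|d_1\|\le\beta\|d_\beta\|$. If $\beta=\|d_1\|/r>1$, this means $r\le\|d_\beta\|\le\beta r$. All claims now follow from the choice of $\alpha$.

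In Step 2b, $H$ and $h$ are continuous in $\theta\in[0,1]$, and $h=0$ at $\theta=0$. Moreover,
\begin{equation}\label{quot}
d_y/\theta=\tau\rho P^T(v+d),\qquad d_z/\theta=Y^{-1}(\nu e-y\circ z-Zd_y/\theta).
\end{equation}
Hence $\psi$ extends continuously to $[0,1]$ with $\psi(0)=0$. The bisection keeps $\psi<\frac12$ at the left end and $\psi>1$ at the right end, so it terminates by uniform continuity. The claims follow from the definition of $\psi$.
\end{proof}

\begin{lem}\label{nbhd}
If $y,z>0$ and $\xi\le\frac12$, then $y',z'>0$, $\xi'\le\frac12$ and
\begin{equation}\label{bar}
\frac\alpha a\,d_y^Td_z+\omega(\xi'^2-\xi^2)\le-\frac14\omega\alpha M+2\omega m\,\alpha\theta\tau^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $p=(Y^{-1}Z)^{1/2}d_y$ and $q=(Z^{-1}Y)^{1/2}d_z$. Then $\|p\|^2+\|q\|^2=\theta\nu M$, so $\|d_y\circ d_z\|\le\theta\nu M/2$. For $\sigma\in[0,\alpha]$, \eqref{sys2} and \eqref{acc} give
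\[
\|(y+\sigma d_y)\circ(z+\sigma d_z)-\nu e\|\le\nu\big[(1-\sigma\theta)\xi+\sigma^2\theta M/2\big]\le\nu/2 .
\]
No component vanishes on this segment, and therefore $y',z'>0$. The monotonicity properties of $\tau$ give $\nu\le\nu'\le(1+\alpha\theta\tau)\nu$. Hence
\[
\xi'\le(1-\alpha\theta)\xi+\alpha\theta\big(\alpha M/2+\sqrt m\,\tau\big)\le\tfrac12 .
\]
By convexity of the square and $\alpha M\le\frac12$,
\begin{equation}\label{xi}
\xi'^2-\xi^2\le-\alpha\theta\xi^2+\alpha\theta\big(\alpha^2M^2/2+2m\tau^2\big)\le-\alpha\theta\xi^2+\alpha M/4+2m\,\alpha\theta\tau^2 .
\end{equation}
Next, \eqref{sys2} and $y_jz_j\ge\nu/2$ give $\|p+q\|^2\le2\theta^2\nu\xi^2$. Since $\theta\nu=\omega a$,
\[
\frac{d_y^Td_z}a=\frac{\|p+q\|^2-\theta\nu M}{2a}\le\omega\big(\theta\xi^2-M/2\big).
\]
Multiplying by $\alpha$ and adding $\omega$ times \eqref{xi} proves \eqref{bar}.
\end{proof}

\section{Global convergence}

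The analysis uses the potential
\[
\Phi=\rho\big[\gamma(x)+Q(w,w^*)\big]+y^Tg^*+z^Ts^*+\tfrac12\|v-w^*\|^2+\omega\xi^2,
\]
all of whose terms are nonnegative, and the nonnegative quantity
\[
\mathcal D=\alpha aD(\tilde x)+\tfrac38\alpha\beta\|d\|^2+\tfrac14\omega\alpha M .
\]

\begin{lem}\label{descent}
If $g$ is affine or $\|\tilde s\|\le4R$, then $\Phi'+\mathcal D\le\Phi+2\omega m\,\alpha\theta\tau^2$.
\end{lem}

\begin{proof}
By \eqref{G} and \eqref{sys1},
\[
G+\beta d=a\big(F(\tilde w)-F_{\hat u}(\tilde w)\big)+(\rho+a)\big(T(\tilde w)-T_{\hat u}(\tilde w)\big).
\]
The first remainder has norm at most $\frac12L_ft^2\|d\|^2$. The second vanishes if $g$ is affine. Otherwise $\tilde s=s'>0$, so $\|\tilde w-\hat u\|\le\|\tilde w-u\|=t\|d\|$ and Lemma \ref{mono}(2) applies. Now $at^2\le\rho\tau^3$ and $(\rho+a)t^2\le\rho\tau^2$. By \eqref{tau}, each of $L_f\rho\tau^3$ and $L_g\rho\tau^2$ is at most $1/(2r)$. Together with \eqref{acc} this gives
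\[
\|G+\beta d\|\le\frac{\|d\|^2}{2r}\le\frac\beta2\|d\| .
\]
Since $\alpha\le1/\beta$,
\[
\alpha G^Td+\frac{\alpha^2}2\|G\|^2\le\frac\alpha{2\beta}\big(\|G+\beta d\|^2-\beta^2\|d\|^2\big)\le-\frac38\alpha\beta\|d\|^2 ,
\]
and consequently
\begin{equation}\label{v}
\tfrac12\|v'-w^*\|^2-\tfrac12\|v-w^*\|^2\le-\alpha G^T(v+d-w^*)-\tfrac38\alpha\beta\|d\|^2 .
\end{equation}

Write $B(w)=\gamma(x)+Q(w,w^*)$. We have
\[
\rho'B(w')-\rho B(w)\le\alpha\big[(\rho+a)B(\tilde w)-\rho B(w)\big],\qquad Q(\tilde w,w)\ge0 .
\]
For affine $g$ this follows from $Q\equiv0$, \eqref{comb} and the convexity of $\gamma$. Otherwise it follows from $\alpha=1$, $w'=\tilde w$ and $s,\tilde s>0$. Substituting Lemma \ref{key} into \eqref{v} now yields
\[
\Phi'-\Phi\le-\alpha aD(\tilde x)-\tfrac38\alpha\beta\|d\|^2+\frac\alpha a\,d_y^Td_z+\omega(\xi'^2-\xi^2),
\]
and \eqref{bar} completes the proof.
\end{proof}

\begin{lem}\label{bounded}
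For every $k\ge0$,
\begin{equation}\label{budget}
\Phi_k+\sum_{i<k}\mathcal D_i\le2R^2 .
\end{equation}
Moreover, $\|v_k-w^*\|\le2R$ and $\|w_k-w^*\|\le4R$.
\end{lem}

\begin{proof}
Convexity gives $\gamma(x_0)\le(F(w_0)-F(w^*))^T(w_0-w^*)$. By \eqref{kkt} and $\|w_0-w^*\|\le\frac54R$,
\[
\gamma(x_0)+Q(w_0,w^*)+s_0^Tg^*\le(F(w_0)+T(w_0))^T(w_0-w^*)\le\tfrac54R\Delta .
\]
Since $\rho_0\Delta\le R/5$ and $\|z_0\|=R/\ell\le R/4$, we get $\Phi_0\le\frac14R^2+\frac14R^2+\frac12R^2=R^2$.

Next, $\alpha_i\theta_i\tau_i=(\rho_{i+1}-\rho_i)/\rho_i\le\frac14$. Because $\rho\tau(\rho)$ is nondecreasing, $\tau_i/\rho_i\le(\frac54)^2\tau(\rho)/\rho\le2\tau(\rho)/\rho$ on $[\rho_i,\rho_{i+1}]$. Hence, by \eqref{decay},
\begin{equation}\label{growth}
\sum_i2\omega m\,\alpha_i\theta_i\tau_i^2\le4\omega m\int_{\rho_0}^\infty\frac{\tau(\rho)}\rho\,d\rho\le\omega\sqrt m\Big(\ln\frac{\bar\rho}{\rho_0}+\frac72\Big)\le R^2 .
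\end{equation}
For affine $g$, Lemma \ref{descent} and \eqref{growth} prove \eqref{budget}.

For nonlinear $g$ we use induction. If \eqref{budget} holds up to $k$, then $\|v_i-w^*\|\le2R$ and $\|d_i\|\le r_i\le R/2$ for $i\le k$. So $\|P^T(v_i+d_i)\|\le4R$. Each $\tilde s_i$ with $i\le k$ is a convex combination of these vectors and $s_0$. Thus Lemma \ref{descent} applies to iterations $0,\dots,k$, and \eqref{budget} holds for $k+1$.

The bound on $v_k$ follows from \eqref{budget}. Finally,
\[
\rho_k(w_k-w^*)=\rho_0(w_0-w^*)+\sum_{i<k}\alpha_ia_i(v_i-w^*)+\sum_{i<k}\alpha_ia_id_i .
\]
The first two terms together have norm at most $2R\rho_k$. By \eqref{budget}, $\sum_i\alpha_i\|d_i\|^2\le\frac{16}3R^2$. Also $\sum_{i<k}\alpha_ia_i^2\le\rho_k^2/4$, because $a_i\le\rho_k/4$. By the Cauchy--Schwarz inequality, the last term has norm at most $2R\rho_k$.
\end{proof}

The next lemma shows that $\rho_k$ grows quickly. Iterations shortened by the barrier and iterations shortened by the curvature are counted separately, which is why the final bound is a sum.

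\begin{lem}\label{count}
Let $\pi(\rho)=(2L_fR\rho)^{2/7}+(2L_gR\rho)^{2/5}$. Then $k\le51\sqrt m\,\ell+18\,\pi(\rho_k)$ for all $k$. In particular, $\rho_k\to\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{step}, every iteration $i<k$ is of at least one of three kinds.

(i) $\alpha_i\theta_i=1$. Then $\int_{\rho_i}^{\rho_{i+1}}d\rho/(\rho\tau(\rho))\ge\ln(1+\tau_i)/\tau_i\ge\frac12$. We have $1/\tau(\rho)=4\sqrt m$ for $\rho\le\bar\rho$ and $1/\tau(\rho)\le\pi(\rho)$ for $\rho>\bar\rho$. So the integral over $[\rho_0,\rho_k]$ is at most $4\sqrt m\,\ell+\frac72\pi(\rho_k)$, and there are at most $8\sqrt m\,\ell+7\pi(\rho_k)$ such iterations.

(ii) $\alpha_i\beta_i\|d_i\|^2\ge r_i^2/2$. Then $\mathcal D_i\ge\frac3{16}R^2\tau_k$. By \eqref{budget} and $\ell\ge4$, there are at most $11/\tau_k\le11\sqrt m\,\ell+11\pi(\rho_k)$ such iterations.

(iii) $\alpha_iM_i\ge\frac14$. Then $\mathcal D_i\ge\omega/16$. By \eqref{budget}, there are at most $32\sqrt m\,\ell$ such iterations.

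Adding the three counts gives the result.
\end{proof}

\begin{lem}\label{bisect}
Step 2b solves $O(\ln(C(1+\rho_k)))$ linear systems, where $C\ge2$ depends on the problem and the initial parameters but not on $k$.
\end{lem}

\begin{proof}
Step 3 and \eqref{comb} imply, both for affine $g$ and for $\alpha=1$, that
\begin{equation}\label{inv}
v_k+\rho_kT(w_k)-Pz_k+\sum_{i<k}\alpha_ia_iF(\tilde w_i)=v_0+\rho_0T(w_0)-Pz_0 .
\end{equation}
By Lemma \ref{bounded}, the points $w,v,u,\hat u$ lie within distance $4R$ of $w^*$. On this ball $F$, $T$ and their Jacobians are bounded and Lipschitz continuous.

Call a quantity moderate if it is at most $C(1+\rho_k)^c$, with $C$ independent of $k$ and $c$ an absolute constant. The vector $y=\rho s$ is moderate, and so is $z$ by the last block of \eqref{inv}. So are $1/y_j\le2z_j/\nu_0$, $1/z_j\le2y_j/\nu_0$ and $1/r^2\le\omega\rho/(R^2\nu_0)$. Hence $H$ and $h$ from Lemma \ref{step} have moderate norms and moderate Lipschitz constants as functions of $\theta\in[0,1]$. Since $\|(I+H)^{-1}\|\le1$, the same holds for $d$, then for the quotients \eqref{quot}, and then for $\psi$.

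While the bisection continues, $\psi$ varies by more than $\frac12$ over the current interval. The reciprocal of the length of this interval is therefore moderate.
\end{proof}

We can now state the main result.

\begin{thm}\label{global}
Under Assumption \ref{ass}, Algorithm 1 has the following properties.

(1) For every $\eps>0$ and every $k>N(\eps)$, with $N(\eps)$ given by \eqref{main},
\begin{equation}\label{sol}
|f(x_k)-f(x^*)|\le\eps,\qquad R\,\big\|\big(Ax_k-b,\ \min\{g(x_k),0\}\big)\big\|\le\eps .
\end{equation}

(2) If $g$ is affine, \eqref{sol} is reached after $O(\sqrt m\,\ell+(L_fR^3/\eps)^{2/7})$ linear systems and evaluations of derivatives, with an absolute constant. In general it is reached after $O(N(\eps)\ln(C(1+R^2/\eps)))$ of them.

(3) The sequence $\{w_k\}$ is bounded, and all its cluster points are KKT triples.
\end{thm}

\begin{proof}
(1) Let $c_k=(Ax_k-b,\ g(x_k)-z_k/\rho_k)$. The last two blocks of $v_0$ vanish, and those of $v_k$ have joint norm at most $3R$. So \eqref{inv} gives
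\[
\rho_k\|c_k\|\le3R+\rho_0\Delta+\|z_0\|\le4R .
\]
Since $z_k>0$, the norm in \eqref{sol} is at most $\|c_k\|$. Furthermore,
\[
f(x_k)-f(x^*)=\big[\mathcal L(x_k,\la^*,s^*)-f(x^*)+z_k^Ts^*/\rho_k\big]+(\la^*,s^*)^Tc_k .
\]
By \eqref{gap}, the bracket lies in $[0,\Phi_k/\rho_k]$. Hence $|f(x_k)-f(x^*)|\le6R^2/\rho_k$, and \eqref{sol} holds whenever $\rho_k\ge6R^2/\eps$. If $\rho_k<6R^2/\eps$, then Lemma \ref{count} gives $k\le N(\eps)$, because $18\cdot12^{2/7}<18\cdot12^{2/5}<51$.

(2) Step 2a solves at most two systems. For Step 2b, apply Lemma \ref{bisect} to the iterations with $\rho_k<6R^2/\eps$.

(3) Boundedness was shown in Lemma \ref{bounded}. Let $q_k$ be the average of $\na f(\tilde x_i)$ over $i<k$, with weights $\alpha_ia_i$. Convexity gives $f(x^*+p)\ge f(x^*)-D(\tilde x_i)+\na f(\tilde x_i)^Tp$ for every $p$. Averaging and using \eqref{budget}, we obtain
\[
(q_k-\na f(x^*))^Tp\le\gamma(x^*+p)+\frac{2R^2}{\rho_k-\rho_0}.
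\]
Maximize over $\|p\|=\eta$, divide by $\eta$, and let first $k\to\infty$ and then $\eta\to0$. This shows $q_k\to\na f(x^*)$. Dividing the first block of \eqref{inv} by $\rho_k$ now gives $A^T\la_k+\na g(x_k)s_k\to\na f(x^*)$.

Let $\bar w$ be a cluster point. Since $\gamma(x_k)\le2R^2/\rho_k$, the point $\bar x$ minimizes $\gamma$. So $\na f(\bar x)=\na f(x^*)$, and hence $\na_x\mathcal L(\bar w)=0$. Also $\bar s\ge0$, and $\bar x$ is feasible because $c_k\to0$. Finally,
\[
s_k^Tg(x_k)=s_k^T(g(x_k)-z_k/\rho_k)+y_k^Tz_k/\rho_k^2\to0,
\]
because $0<y_k^Tz_k\le\frac32m\nu_k\le m\omega\rho_k$.
\end{proof}

Arjevani, Shamir and Shiff \cite{ASS} proved that, in sufficiently high dimension, every deterministic second-order method needs $\Omega((L_fR^3/\eps)^{2/7})$ evaluations on some unconstrained convex problem with an $L_f$-Lipschitz Hessian and a minimizer within distance $R$. Such a problem has the form \eqref{prob} with $m=1$ and $g\equiv1$. For affine constraints the $\eps$-dependent term in Theorem \ref{global} is therefore optimal up to a constant factor.

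The logarithm satisfies $\ell=O(\ln(2+m\Delta/(L_fR^2)))$. For linear and convex quadratic programs we may take $L_f=\eps/R^3$, and we recover the short-step order $O(\sqrt m\ln(2+m\Delta R/\eps))$ from an infeasible start.

For affine $g$, an underestimate of $R$ does not destroy convergence. In that case Lemma \ref{descent} does not use the inequality in Assumption \ref{ass}(2), so \eqref{budget} holds with $\Phi_0+R^2$ in place of $2R^2$. The same proofs give part (3) and the rate $O(k^{-7/2})$, with larger constants.

\section{Local convergence}

Define the residual $E(w)=\|(\na_x\mathcal L(w),\ Ax-b,\ \min\{g(x),s\})\|$, and let $W^*$ be its zero set, the set of KKT triples. By Theorem \ref{global}(3), $E(w_k)\to0$.

\begin{ass}\label{sosc}
At every cluster point $\bar w$ of $\{w_k\}$ we have $p^T\na^2_{xx}\mathcal L(\bar w)p>0$ for all $p\ne0$ such that $Ap=0$, $\na g_j(\bar x)^Tp\ge0$ if $g_j(\bar x)=0$, and $\na g_j(\bar x)^Tp=0$ if $\bar s_j>0$.
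\end{ass}

Conditions (4) and (5) of \cite[Assumption 5.1]{LDH} together imply this inequality. Under Assumption \ref{sosc}, $\bar x$ is the only solution of \eqref{prob}, so $W^*$ is a polyhedron. We use the following known error bound, which needs no constraint qualification \cite[Proposition 1.43]{IS}: if the above inequality holds at a KKT triple $\bar w$, then there is a constant $\kappa$ such that
\begin{equation}\label{eb}
\dist(w,W^*)\le\kappa E(w)\qquad\text{for all $w$ near $\bar w$.}
\end{equation}

The multipliers need not be unique, so the Newton matrix may be singular at a solution. We therefore combine the identification of active constraints \cite{FFK} with Levenberg--Marquardt steps \cite{YF}. Rapid convergence under second-order sufficiency alone is known for other methods; see \cite{W,IS}. Our purpose is to obtain it together with Theorem \ref{global}, using linear systems only.

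\medskip\noindent\textbf{Algorithm 2.} A local run started at $w=w_k$, where $0<E(w_k)<1$.
\begin{description}
\item[Step 1.] Let $E=E(w_k)$ and $\Gamma=E^{-1/(4m+2)}$. Among the $2m+1$ intervals $(E\Gamma^i,E\Gamma^{i+1}]$, $0\le i\le2m$, choose one, $(\delta,\Gamma\delta]$, that contains none of the $2m$ numbers $g_j(x_k),s_{kj}$. Set
\[
\mathcal I=\{j:g_j(x_k)\le\delta\},\quad \mathcal J=\{j:s_{kj}\le\delta\},\quad \Psi(w)=(\na_x\mathcal L(w),\,Ax-b,\,g_{\mathcal I}(x),\,s_{\mathcal J}).
\]
\item[Step 2.] If $E(w)=0$, stop. Otherwise let $p$ minimize $\|\Psi(w)+J_\Psi(w)p\|^2+\|\Psi(w)\|^2\|p\|^2$.
\item[Step 3.] If
\[
\|p\|\le k\|\Psi(w)\|,\qquad E(w+p)\le\|\Psi(w+p)\|\le\min\{\tfrac12\|\Psi(w)\|,\ k\|\Psi(w)\|^2\},
\]
replace $w$ by $w+p$ and go to Step 2. Otherwise abandon the run.
\end{description}

The index $k$ stays fixed during a run. In each iteration of Algorithm 1 we start a run if none is active and $0<E(w_k)<1$, and we make one step of the active run. This costs one more linear system and does not alter $\{w_k\}$.

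\begin{thm}
Let Assumptions \ref{ass} and \ref{sosc} hold, and suppose that no exact KKT triple is generated. Then only finitely many runs are abandoned, and the iterates of the last run converge Q-quadratically to a KKT triple.
\end{thm}

\begin{proof}
Suppose that infinitely many runs are abandoned. Let $\bar w$ be a cluster point of their starting points, and consider a subsequence of starting points $w_k\to\bar w$. Along it, $\Gamma\to\infty$ and $\Gamma\delta\le E(w_k)^{1/2}\to0$. There are finitely many possible maps $\Psi$, each with a locally Lipschitz Jacobian, so the constants $C_i$ below can be chosen independently of $k$.

For large $k$ we have $g_{\mathcal I}(\bar x)=0$ and $\bar s_{\mathcal J}=0$. Thus $\Psi$ vanishes on the polyhedron $W=\{w\in W^*:s_{\mathcal J}=0\}$, which contains $\bar w$. Every $j$ belongs to $\mathcal I\cup\mathcal J$, since $|\min\{g_j(x_k),s_{kj}\}|\le E(w_k)\le\delta$. The same inequality gives $\|\Psi(w_k)\|\le C_0\delta$.

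Let $\mathcal B$ be the ball of radius $\Gamma\delta/C_1$ about $w_k$, where $C_1\ge1$ is a local Lipschitz constant of $g$. On $\mathcal B$ we have $g_j(x)>0$ for $j\notin\mathcal I$ and $s_j>0$ for $j\notin\mathcal J$. Hence $E(w)\le\|\Psi(w)\|$ there. Hoffman's bound for linear inequalities \cite{H} and \eqref{eb} give
\[
\dist(w,W)\le C_2\big(\dist(w,W^*)+\|s_{\mathcal J}\|\big)\le C_3\|\Psi(w)\|\qquad(w\in\mathcal B).
\]
Taking as a competitor the vector from $w$ to its projection onto $W$, we see that the minimum in Step 2 is at most $C_4\|\Psi(w)\|^4$. Therefore
\[
\|p\|\le C_5\|\Psi(w)\|,\qquad\|\Psi(w+p)\|\le C_5\|\Psi(w)\|^2 .
\]
Take $k\ge C_5$ so large that $C_0C_5\delta\le\frac12$ and $2C_0C_5<\Gamma/C_1$. By induction, $\|\Psi\|$ is at least halved in every step, the iterates stay within distance $2C_0C_5\delta$ of $w_k$ and hence in $\mathcal B$, and all tests in Step 3 are passed. This run is never abandoned, a contradiction.

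Since $E(w_k)\to0$, some run is thus infinite. Let it start at index $k$ and have iterates $w^i$. By Step 3 its steps are summable, and its limit $w^\infty$ satisfies $\Psi(w^\infty)=0$ and $E(w^\infty)=0$. Moreover,
\[
\|w^{i+1}-w^\infty\|\le2k\|\Psi(w^{i+1})\|\le2k^2\|\Psi(w^i)\|^2=O(\|w^i-w^\infty\|^2).\qedhere
\]
\end{proof}

\section{Conclusion}

For smooth convex programs with a KKT triple, an accelerated interior-point relaxation method converges from any starting point, and it converges quadratically under second-order sufficiency alone. With linear constraints, the number of linear systems is the optimal unconstrained bound plus a single interior-point term. Our analysis leaves open whether an additive bound with the exponent $2/7$ also holds for nonlinear constraints. The method has not been tested numerically.

\begin{thebibliography}{99}\small
\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019).
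\bibitem{BCN} R. I. Bo\c{t}, E. R. Csetnek, D.-K. Nguyen, Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time, Found. Comput. Math. 25 (2025).
\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, Optimal and adaptive Monteiro--Svaiter acceleration, NeurIPS (2022).
\bibitem{CLLZ} L. Chen, C. Liu, L. Luo, J. Zhang, Solving convex-concave problems with $\tilde O(\eps^{-4/7})$ second-order oracle complexity, COLT (2025).
\bibitem{DDLZ} Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
\bibitem{DN} N. Doikov, Yu. Nesterov, High-order optimization methods for fully composite problems, SIAM J. Optim. 32 (2022).
\bibitem{FFK} F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998).
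\bibitem{HH} F. Hamad, O. Hinder, An adaptive interior-point method with backtracking line search for convex constrained optimization, arXiv:2607.12318.
\bibitem{HY} O. Hinder, Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.
\bibitem{H} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).
\bibitem{IS} A. F. Izmailov, M. V. Solodov, Newton-Type Methods for Optimization and Variational Problems, Springer (2014).
\bibitem{KMY} M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Program. 44 (1989).
\bibitem{KG} D. Kovalev, A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, NeurIPS (2022).
\bibitem{LD} X.-W. Liu, Y.-H. Dai, A primal-dual interior-point relaxation method for nonlinear programs, arXiv:1807.02959.
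\bibitem{LDH} X.-W. Liu, Y.-H. Dai, Y.-K. Huang, A primal-dual interior-point relaxation method with global and rapidly local convergence for nonlinear programs, arXiv:2007.10803.
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013).
\bibitem{NN} Y. Nabou, I. Necoara, Moving higher-order Taylor approximations method for smooth constrained minimization problems, arXiv:2402.15022.
\bibitem{W} S. J. Wright, An algorithm for degenerate nonlinear programming with rapid local convergence, SIAM J. Optim. 15 (2005).
\bibitem{YF} N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg--Marquardt method, Computing Suppl. 15 (2001).
\end{thebibliography}

\end{document}
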